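# OmniMechanism Design under Adverse Selection: The Sample Complexity of Known Query Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A collaborative omnimechanism is a single outcome model from which a planner decides when to consult a human, for every query-cost function in a given family. The cost function is announced before any decision is made, so nothing about it has to be estimated. We show that the cost family nevertheless governs how many human interactions are needed. Moreover, accuracy $\varepsilon$ is sensitive to cost variations as small as $\varepsilon^2$, because a tiny surcharge on the cases where the human helps diverts consultations to the cases where the human does not.

For every family closed under flat fees, we prove upper and lower bounds in terms of its fat-shattering dimension at scales between $\varepsilon^2$ and $\varepsilon$. Each bound is attained by some family, up to logarithmic factors. For Lipschitz costs on any metric space, a new algorithm matches the lower bound. On $[0,1]^D$ with logging coverage $\gamma$, the minimax sample complexity is
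$$\widetilde\Theta\big(\gamma^{-1}\varepsilon^{-\max\{D+2,\;2D-1\}}\big).$$
For $D>3$, supporting all *known* Lipschitz costs is therefore polynomially harder than estimating an *unknown* Lipschitz regression function.

## 1 Introduction

The cost of consulting an expert varies across cases and across deployments. Gao et al. [2026] address this through collaborative omnimechanisms. One model is learned from logged interactions. Given a loss and a cost function $c$, the planner compares the predicted benefit of a consultation at input $x$ with its price $c(x)$. The resulting policy must compete with a benchmark class, simultaneously for all $c$ in a family $\mathcal C$.

Their upper bound requires $\mathcal C$ to be finite and grows with $\log|\mathcal C|$. Their lower bound uses only the zero cost. The dependence on $\mathcal C$ could plausibly be an artifact of a union bound: a planner who re-optimizes over the benchmark class after seeing $c$ needs the same amount of data for every $c$. We ask ***how many human interactions it takes to be ready for a family of prices that will be known exactly.***

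For Lipschitz costs on $[0,1]^D$, existing methods leave a wide gap. Applying Gao et al.'s theorem to an $\varepsilon^2$-net gives $\widetilde O(\gamma^{-3}\varepsilon^{-(2D+4)})$ samples. The optimal rate for finite test families [Noarov and Roth, 2026] corresponds to the exponent $2D+2$. Smoothing and chaining, as in Rivkin et al. [2026], lead to $2D$. The known lower bound has exponent $2$.

**Our contributions.**

(a). **A lower bound for every cost family.** The bound holds for each family closed under flat fees, even with binary labels, one loss, and the two benchmarks "always consult" and "never consult".

(b). **A characterization of learnability.** A general upper bound comes within a factor $1/\varepsilon$ of the lower bound, up to logarithms. Such a family is thus learnable exactly when its fat-shattering dimension is finite at every scale.

(c). **The exact rate for Lipschitz costs.** Our main algorithm removes the factor $1/\varepsilon$ on every metric space. It tolerates adverse selection on a random half of the inputs and recovers the loss on the other half.

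(d). **A separation.** Another family has the same fat-shattering dimension as the Lipschitz costs, up to constants, and has exponent $2D$. The gap in (b) therefore cannot be closed using that dimension alone.

## 2 Setup

**Omnimechanisms.** We use the model of Gao et al. [2026]. A context $z=(x,y_M)\in\mathcal Z$, drawn from $\mu$, consists of an input $x\in\mathcal X$ and an AI prediction. An action $a$ in a finite set $\mathcal A$ specifies a deferral bit $r(a)$, a signal and a collaboration function. It produces an outcome $o\sim p^*(z,a)$ in a finite set $\mathcal O$. The pair $(\mu,p^*)$ is the *environment*.

The learner sees $n$ independent records $(z,a,o)$, logged with known propensities $\pi_{\log}(a\mid z)\ge\gamma$. It returns a predictor $p:\mathcal Z\times\mathcal A\to\Delta(\mathcal O)$.

For a loss $\ell\in[0,1]^{\mathcal O}$, write $u_a=\langle\ell,p(z,a)\rangle$ and $u_a^*=\langle\ell,p^*(z,a)\rangle$. For a cost $c\in\mathcal C\subseteq[0,1]^{\mathcal X}$, the true loss of a policy $\pi$ and the post-processed policy are
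$$V(\pi;\ell,c)=\mathbb E_z\sum_a\pi(a\mid z)\big(u^*_a+r(a)c(x)\big),\qquad \pi_p^{\ell,c}(a\mid z)\propto e^{-\tau(u_a+r(a)c(x))}.\tag{1}$$
Let $\mathcal H$ be a class of deterministic policies with Natarajan dimension $d$. The *error* of $p$ is
$$\sup_{\ell,\;c\in\mathcal C}\Big[V(\pi_p^{\ell,c};\ell,c)-\inf_{h\in\mathcal H}V(h;\ell,c)\Big].$$
An $\varepsilon$-omnimechanism is a predictor with error at most $\varepsilon$.

**Cost families.** A nonempty family is *fee-closed* if it is closed under adding a real constant and clipping to $[0,1]$. Only the lower bounds use this property.

Points $x_1,\dots,x_k$ are *$\alpha$-shattered* if there are levels $v_i$ such that, for every $\theta\in\{\pm1\}^k$, some $c\in\mathcal C$ satisfies $\theta_i(c(x_i)-v_i)\ge\alpha$ for all $i$. The supremum of such $k$ is $\mathrm{fat}(\alpha)$.

**The binary task.** Our lower bounds use the following special case. The label is a fair coin independent of $x$, and the AI always predicts $0$. A consulted human is correct with probability $1/2+\Delta(x)$, and that answer is final. The loss is zero-one loss, $\mathcal H=\{\text{always},\text{never}\}$, and the logging policy consults with probability $\gamma\le1/2$.

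A *demand curve* is a function $\pi(x,t)\in[0,1]$ that is nonincreasing in $t$. It gives the probability of consulting on input $x$ at price $t$. Every predictor, even a randomized one, induces a demand curve at every $\tau\in(0,\infty]$. Error at most $\eta$ implies
$$U(c):=\mathbb E\big[\pi(x,c(x))(\Delta(x)-c(x))\big]\ \ge\ \max\{0,\mathbb E[\Delta-c]\}-\eta\quad\text{for all }c\in\mathcal C.\tag{2}$$

**Example 2.1 (Adverse selection).** Suppose a consultation is worth $1/4+1/9$ on half of the patients and $1/4-1/9$ on the others, and the model cannot tell them apart. To handle flat prices, its demand must fall from nearly $1$ to nearly $0$ within $O(\varepsilon)$ of the price $1/4$. Its slope is therefore of order $1/\varepsilon$ somewhere. At that price, add a surcharge $\alpha$ on the valuable half. The planner drops about an $\alpha/\varepsilon$ fraction of the valuable consultations, which violates (2) once $\alpha\gg\varepsilon^2$.

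## 3 Methodology

### 3.1 Two Complexity Measures

**Definition 3.1.** For a cost family $\mathcal C$, let
$$\Gamma^+(\varepsilon)=\sup_{\varepsilon^2\le\alpha\le\varepsilon}\mathrm{fat}(\alpha)\frac{\alpha^2}{\varepsilon^4},\qquad \Gamma^-(\varepsilon)=\sup_{\varepsilon^2\le\alpha\le\varepsilon}\mathrm{fat}(\alpha)\max\Big\{\frac{\alpha^2}{\varepsilon^3},\frac{\alpha^4}{\varepsilon^6}\Big\}.$$

These satisfy $\varepsilon\Gamma^+\le\Gamma^-\le\Gamma^+$.

**Intuitive walkthrough.**

1. A surcharge of size $\alpha$ is harmful once its pattern has correlation $\rho\approx\varepsilon^2/\alpha$ with the value of consultation.
2. Finding the harmful pattern takes about $\mathrm{fat}(\alpha)/\rho^2$ consultations. This gives $\Gamma^+$.
3. The learner need not find the pattern. If it is constant on $\mathrm{fat}(\alpha)$ known cells, then $\lambda$ consultations per cell already yield a profit of about $\rho^2\min\{\lambda,\sqrt\lambda\}$ over the benchmarks. A profit of $\varepsilon$ pays for the adverse selection. This gives $\Gamma^-$.

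### 3.2 Our Algorithm

**Passing outcome-indistinguishability tests.** A *test* is a triple $(\varphi,\ell,b)$, where $\varphi(z,q)\in\mathbb R^{\mathcal A}$ satisfies $\|\varphi(z,q)\|_1\le b(z)\le1$ for all predictions $q\in\Delta(\mathcal O)^{\mathcal A}$. Its *gap* is
$$G(p)=\mathbb E_z\big\langle\varphi(z,p(z,\cdot)),\,u^*-u\big\rangle .$$
Our subroutine is a variant of Theorem 8.2 of Noarov and Roth [2026]. We need it with a variance term, and for tests drawn after training.

**Lemma 3.2.** *Let $J$ be a random finite list of tests with weights $w_j>0$ of sum at most one. Suppose $J$ takes finitely many values, and all tests depend on $z$ through one finite partition. There is a learner that knows only the law of $J$, uses $\mathrm{Poisson}(3m/\gamma)$ records independent of $J$, and returns a deterministic predictor $p$ that is constant on the cells. With probability at least $1-\delta$,*
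$$G_j(p)\le\mathbb E\,b_j^2+O\Big(\frac{\log(2|\mathcal A|)\log(2/(w_j\delta))}{m}\Big)\quad\text{for all }j\in J.$$

**The value of consultation.** Fix $p$ and an objective $\omega=(\ell,\bar c)$. Write $\pi_p^\omega=(1-s)\pi^0+s\pi^1$, where $s(z)$ is the deferral probability and $\pi^j$ is the policy conditioned on $r(a)=j$. The policies $\pi^0,\pi^1$ do not depend on the cost. Define
$$R=\langle\pi^0-\pi^1,u^*\rangle-\bar c,\qquad\psi_k=s^k(1-s),\qquad\nu_k(B)=\int_B\psi_kR\,d\mu.\tag{3}$$
Raising the deferral probability by a function $f$ lowers the true loss by $\mathbb E[fR]$.

**Lipschitz costs.** Let $\mathcal C$ consist of all $1$-Lipschitz functions from a metric space $\mathcal X$ to $[0,1]$. Set
$$I=\lfloor\log_2\tfrac1\varepsilon\rfloor,\quad\alpha_i=2^{-i}\varepsilon,\quad\kappa=288I(I+1),\quad\tau=\tfrac1{\kappa\varepsilon},\quad T=\lceil\log_2\tfrac1{\varepsilon\delta}\rceil .$$
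Take nested partitions $\mathcal P_0,\dots,\mathcal P_I$ of $\mathcal X$, where $\mathcal P_i$ has $M_i\le\mathrm{fat}(\alpha_i)$ cells of diameter at most $8\alpha_i$ (Appendix B.1). We also regard them as partitions of $\mathcal Z$.

A *coarse objective* is a pair $(\ell,\bar c)$ in which $\ell$ takes values in $\varepsilon^2\mathbb Z\cap[0,1]$ and $\bar c$ is constant on the cells of $\mathcal P_0$, with values in $\varepsilon\mathbb Z\cap[0,1]$. Let $\Omega_0$ be the set of coarse objectives.

> **Algorithm 1: Freeze-and-Vote.** Let $Z_0=\mathcal Z$, and let $\Pi_0$ be a finite net of $\mathcal H$. For $t=0,\dots,T$:
>
> 1. **Fit.** Learn $p_t$ by Lemma 3.2, with the tests of Appendix B.5. These make $p_t$ compete with $\Pi_t$ on $Z_t$ for all coarse objectives. If $t=T$, set $p=p_T$ on $Z_T$ and return $p$.
> 2. **Freeze.** Assign each cell of $\mathcal P_I$ inside $Z_t$ to $F_t$ or $Z_{t+1}$ by an independent fair coin. Set $p=p_t$ on $F_t$.
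> 3. **Vote.** For each $\omega\in\Omega_0$, $1\le k\le I$, $0\le i\le I$ and $Q\in\mathcal P_i$, estimate the sign of $\nu_k(Q\cap Z_{t+1})$ by a majority vote of fresh records. Let $\hat\sigma_{k,i}(z)\in\{\pm1\}$ be the estimate for the cell containing $z$.
> 4. **Raise the benchmark.** Let $\Pi_{t+1}=\{\pi'_\omega:\omega\in\Omega_0\}$, where $\pi'_\omega$ keeps $\pi^0,\pi^1$ and defers with probability $s+\frac1{I(I+1)}\sum_{k,i}\psi_k\hat\sigma_{k,i}$.

Steps 3 and 4 use (3) for the predictor $p_t$. The probability in Step 4 lies in $[0,1]$ because $\psi_k\le s(1-s)$.

## 4 Theoretical Guarantees

Throughout, $\varepsilon\le1/60$, $\delta\le1/3$, $\Lambda=\log(n|\mathcal A|/(\varepsilon\delta))$, and $K$ is a sufficiently large universal constant. Proofs are in Appendix B.

**Theorem 4.1 (Lower bound for every family).** *Let $\mathcal C$ be fee-closed. Suppose that in every environment of the binary task, a learner using $n$ records returns a demand curve of error at most $\varepsilon/240$ with probability at least $2/3$. Then*
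$$\gamma n\log^2(n/\varepsilon)=\Omega\big(\varepsilon^{-2}+\Gamma^-(\varepsilon)\big).$$

The upper bounds hold for arbitrary $\mathcal A$, $\mathcal O$ and $\mathcal H$, and for all bounded losses at once.

**Theorem 4.2 (Upper bound for every family).** *Suppose $\gamma n\ge\Lambda^K\big((d+|\mathcal O|)\varepsilon^{-2}+\Gamma^+(\varepsilon)\big)$. Then some learner returns, with probability at least $1-\delta$, a deterministic predictor with error $O(\Lambda^2\varepsilon)$ at $\tau=1/\varepsilon$.*

Together, the two theorems show that a fee-closed family is learnable to every accuracy if and only if $\mathrm{fat}(\alpha)<\infty$ for all $\alpha>0$. Our main result closes the gap between them for Lipschitz costs.

**Theorem 4.3 (Lipschitz costs attain the lower bound).** *Let $\mathcal C$ be the $1$-Lipschitz costs on a metric space. Suppose $\gamma n\ge\Lambda^K\big((d+|\mathcal O|)\varepsilon^{-2}+\Gamma^-(\varepsilon)\big)$. Then Algorithm 1 returns, with probability at least $1-\delta$, a deterministic predictor with error $O(\Lambda^4\varepsilon)$.*

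The theorem assumes no smoothness of the human's behavior $p^*$ or of the benchmarks.

**Theorem 4.4 (Another family attains the upper bound).** *For every $D\ge2$ there is a fee-closed family with $\mathrm{fat}(\alpha)=\Theta_D(\alpha^{-D})$ as $\alpha\to0$, for which every learner as in Theorem 4.1 needs $\gamma n=\Omega(\varepsilon^{-2D})$.*

When $\mathrm{fat}(\alpha)\asymp\alpha^{-D}$, the suprema in Definition 3.1 are attained, up to constants, at $\alpha=\varepsilon$ or $\alpha=\varepsilon^2$. For fixed $d$, $|\mathcal A|$ and $|\mathcal O|$, the minimax sample complexity is therefore $\widetilde\Theta(\gamma^{-1}\varepsilon^{-q})$ with the following exponents.

| Cost family | Exponent $q$ |
|---|---|
| Any fee-closed family with $\mathrm{fat}(\alpha)\asymp\alpha^{-D}$, $D\le2$ | $D+2$ |
| Lipschitz costs on $[0,1]^D$ | $\max\{D+2,\,2D-1\}$ |
| $\beta$-Hölder costs on $[0,1]^D$, $\beta\le1$ | $\max\{D/\beta+2,\,2D/\beta-1\}$ |
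| The family of Theorem 4.4 | $2D$ |

## 5 Extension

**Other local post-processing rules.** For the last three rows of the table, the lower bounds do not need monotone demand (Remark B.3). They apply to every rule that reads only the context and its own price $c(x)$. In particular, rounding that price or adding noise to it cannot improve the rate.

**Reading a neighbor's price.** A rule outside this class can do better. For Lipschitz costs, let the planner use the rounded price at a fixed representative of each cell of $\mathcal P_0$. This changes the cost by at most $9\varepsilon$, and the planner then faces a coarse objective. Equation (6) below, at $t=0$, gives error $O(\Lambda^3\varepsilon)$. It uses only the policy tests, so
$$\widetilde O\big((d+|\mathcal O|+\mathrm{fat}(\varepsilon))/(\gamma\varepsilon^2)\big)$$
records suffice. On $[0,1]^D$ the exponent is $D+2$. For $D>3$, ignoring the exact price of the case at hand saves a polynomial factor in data.

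## 6 Conclusion

A known price can carry information about the value of a consultation, and the post-processing rule (1) ignores that information. We have determined how much data it takes to protect against the resulting adverse selection. The answer is exact, up to logarithms, for Lipschitz costs, and is as sharp as the fat-shattering dimension allows in general. Our results concern sample complexity only. The learners are not computationally efficient, and we have not optimized logarithmic factors.

## Appendix A. Additional Related Work

**Omniprediction.** Omnipredictors are due to Gopalan et al. [2022], and the route through outcome indistinguishability (OI) to Gopalan et al. [2023]. Kim and Perdomo [2023] allow losses that depend on the input, with bounds polynomial in the logarithm of the number of losses. For binary labels and broad classes of input-independent losses, the rate is $\widetilde O(\varepsilon^{-2})$ [Okoroafor et al., 2025; Noarov and Roth, 2026].

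The closest work in technique is Rivkin et al. [2026], who determine the rate for multi-class Lipschitz losses. They smooth the best response, cover Bayes risks to accuracy $\varepsilon^2$, and chain. Theorem 4.2 follows the same strategy. Their lower bounds, like ours, force the learner to recover hidden signs, but their hardness requires at least three labels. Ours comes from the dependence of prices on the input.

Hu et al. [2022] characterize OI by fat-shattering dimension for tests that do not see the prediction. Casacuberta et al. [2026] separate omniprediction from loss OI. In the same spirit, our proof of Theorem 4.3 never establishes Decision-OI for the actual costs.

**Borrowed ideas.** Adverse selection goes back to Akerlof [1970]. Lemma 3.2 combines the minimax proof of calibration [Hart, 2022] with Noarov and Roth's use of a hint sample at each context. Lemma B.2 is the counting argument of Alon et al. [1997], keeping track of exact values. The contrast between Theorems 4.3 and 4.4 echoes Goldman et al. [1990], who showed that VC dimension does not determine the sample complexity of weak learning.

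## Appendix B. Theoretical Results and Proofs

### B.1 Assumptions and Notations

We make the usual measurability assumptions and write $L=\log(2|\mathcal A|)$. In the upper bounds we allow total failure probability $O(\Lambda\delta)$. Rescaling $\delta$ changes $\Lambda$ by only a constant factor.

**Batches.** To form a *batch*, draw $\mathrm{Poisson}(m/\gamma)$ records and keep each with probability $\gamma/\pi_{\log}(a\mid z)$. For each action $a$, this gives an independent Poisson process with intensity $m\,\mu(dz)\,p^*(o\mid z,a)$. Our learners use $O(\Lambda)$ batches and $m$ further contexts. With a suitable $m=\Theta(\gamma n/\Lambda)$, they use at most $n$ records except with probability $\delta$.

**Covering facts.** We use two standard results, for any $k\ge2$ points.

- The class $\mathcal H$ induces at most $(k|\mathcal A|^2)^d$ labelings [Shalev-Shwartz and Ben-David, 2014, Lemma 29.4].
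- The family $\mathcal C$ contains a sup-norm $8\alpha$-net of log-size $O((1+\mathrm{fat}(\alpha))\log^2(k/\alpha))$ [Anthony and Bartlett, 1999, Theorem 12.8].

Fix $\alpha$ and draw $m$ contexts. With probability $1-\delta$, all $c,c'\in\mathcal C$ that are within $8\alpha$ on the sample satisfy
$$\mu(|c-c'|>40\alpha)=O\Big(\frac{(1+\mathrm{fat}(\alpha))\log^2(m/\alpha)+\log(1/\delta)}m\Big).\tag{4}$$
This is the usual double-sample argument. Replace $c,c'$ by net points on the double sample. Their difference is at most $24\alpha$ on the first half and exceeds $24\alpha$ at each violating point of the second half. Random swaps place $j$ such points all in the second half with probability at most $2^{-j}$, and we take a union bound over pairs of net points.

The same argument shows that one policy per labeling of the sample forms a net $\mathcal H_0$ of log-size $O(d\Lambda)$. With probability $1-\delta$, each $h\in\mathcal H$ disagrees with some member of $\mathcal H_0$ on mass at most $\varepsilon$. When $\tau\le1/\varepsilon$, rounding $\ell$ to multiples of $\varepsilon^2$ moves the policy (1) by at most $2\varepsilon$ in $\ell_1$. So, at additive error $O(\varepsilon)$, we may restrict to $\mathcal H_0$ and to these *grid losses*.

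**Nested partitions.** For Lipschitz costs and $\alpha\le1/2$, a set is $\alpha$-shattered exactly when its pairwise distances are at least $2\alpha$. Sufficiency follows by Lipschitz extension of the values $1/2\pm\alpha$. For necessity, shattering makes $c(x)-c(x')$ vary by at least $4\alpha$ as $c$ varies.

Take a maximal $2\alpha_i$-separated set for each $i$. Map each $x$ to a nearest point at level $I$, that point to a nearest point at level $I-1$, and so on. The cells of $\mathcal P_i$ are the sets of points with a common level-$i$ image. Their radius is at most $\sum_{j\ge i}2\alpha_j\le4\alpha_i$.

### B.2 Lower Bounds

We first show that an accurate demand curve reveals the pattern of a surcharge.

**Lemma B.1.** *Let $\varepsilon^2\le\alpha\le\varepsilon/30$ and $\rho=\varepsilon^2/(9\alpha)$. Let $\Delta=v+\rho\theta$, where $v(x)\in[1/5,3/10]$ and $\theta(x)\in\{\pm1\}$. Suppose a fee-closed family contains $c_0,c_1$ such that, almost surely,*
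$$c_0\in[v-\alpha,v],\qquad c_1\in[v-\alpha,v]\ \text{ where }\theta=-1,\qquad c_1\ge v+\alpha\ \text{ where }\theta=1.$$
*Every demand curve determines functions $f_1,f_2,f_3$ with values in $[0,1]$, defined using $v$ and $c_0$ but not $\theta$ or $c_1$, with the following property. If the error is at most $\varepsilon/240$, then $\max_j|\mathbb E\,\theta f_j|>\alpha/(27\varepsilon)$.*

*Proof.* Put $w=\varepsilon/15$ and $\eta=w/16=\varepsilon/240$. Then $\alpha\le w/2$ and $\rho\alpha=25w^2$. Let $P_t(x)=\pi(x,v(x)+t)$, and let $\mathbb E_t$ denote the average over $t\in[-w-\alpha,w]$. Define
$$f_1=\pi(\cdot,c_0+w),\qquad f_2=1-\pi(\cdot,c_0+\alpha-w),\qquad f_3=\tfrac12\mathbb E_t(P_t+P_{t+\alpha}).$$
Since $\eta/\rho\ge\alpha/(27\varepsilon)$, it suffices to derive a contradiction from (2) and $\rho|\mathbb E\theta f_j|\le\eta$ for $j=1,2,3$.

**Step 1: Demand falls across the window.** The price $c_0+w$ lies in $[v+w/2,v+w]$. Hence $f_1\ge P_w$, and comparison with "never" gives
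$$-\eta\le\rho\,\mathbb E\theta f_1-\tfrac w2\mathbb Ef_1 .$$
So $\mathbb EP_w\le4\eta/w=1/4$. Likewise $f_2\ge1-P_{-w}$, and comparison with "always" gives $\eta\ge\rho\,\mathbb E\theta f_2+\frac w2\mathbb Ef_2$. So $\mathbb EP_{-w}\ge3/4$.

**Step 2: The surcharge exploits the fall.** By monotonicity, and because $\alpha+|t|\le2w$ in the window,
$$U(c_1+t)\le\rho\,\mathbb E\big[\mathbf 1_{\theta=1}P_{t+\alpha}-\mathbf 1_{\theta=-1}P_t\big]+2w .$$
Clipping does not affect this bound, since a clipped price equals $1$ and still exceeds $v+\alpha+t$. The expression in brackets equals $\frac12(P_{t+\alpha}-P_t)+\frac\theta2(P_{t+\alpha}+P_t)$. Also,
$$\int_{-w-\alpha}^w(P_{t+\alpha}-P_t)\,dt=\int_w^{w+\alpha}P_t\,dt-\int_{-w-\alpha}^{-w}P_t\,dt\le\alpha(P_w-P_{-w}).$$
Therefore
$$\mathbb E_tU(c_1+t)\le-\frac{\rho\alpha}{4(2w+\alpha)}+\eta+2w\le-\frac w2+\eta<-\eta,$$
which contradicts (2). ∎

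Shattering controls costs only by inequalities, whereas Lemma B.1 needs the low values to lie in a short interval. The next lemma provides this.

A *cube* in a set of words in $\{0,\dots,B\}^k$ consists of a set of coordinates and, for each of them, two symbols differing by at least $2$, such that all combinations of these symbols occur. A set of words is *separated* if any two of its words differ by at least $2$ in some coordinate.

**Lemma B.2.** *A separated set of $2^k$ words in $\{0,\dots,B\}^k$ contains a cube on $\Omega(k/\log^2(kB))$ coordinates.*

*Proof.* Let $S=3k(B+1)^2$. We claim that a separated set of at least $S^h$ words contains at least $2^h$ cubes. For $h=0$, take the empty cube.

For $h\ge1$, form at least $S^h/3$ disjoint pairs of words. By pigeonhole, at least $S^{h-1}$ pairs are separated at the same coordinate by the same two symbols. This gives two subsets, each constant on that coordinate and each containing at least $2^{h-1}$ cubes. A cube contained in both subsets also extends to a new cube using that coordinate. The total is therefore at least $2^h$.

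There are at most $S^j$ possible cubes on at most $j$ coordinates. So some cube has at least $\lfloor k/\log_2S\rfloor/\log_2S$ coordinates. There is also always a cube with one coordinate. ∎

*Proof of Theorem 4.1.*

**Step 1: One context.** Take a single context with price $1/4$ and $\Delta=1/4\pm\varepsilon$. A successful learner identifies the sign. The two laws of the data have KL divergence $O(n\gamma\varepsilon^2)$, so $\gamma n=\Omega(\varepsilon^{-2})$.

**Step 2: The hard environments.** Since $\mathrm{fat}$ is nonincreasing, restricting the supremum in $\Gamma^-$ to $\alpha\le\varepsilon/30$ loses only a constant factor. Fix such an $\alpha$ and an $\alpha$-shattered set of $k\ge1$ points. The words $(\lfloor c(x_i)/\alpha\rfloor)_i$ of the $2^k$ shattering costs are separated. Take the cube of Lemma B.2, and put $v(x_i)=(j_i+1)\alpha$, where $j_i$ is the lower symbol at coordinate $i$.

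For at least a tenth of the cube's coordinates, the values $v(x_i)$ lie in one interval of length $1/10$. Keep these $k'=\Omega(k/\log^2(k/\alpha))$ points, and add a flat fee that moves the interval to $[1/5,3/10]$. Let $\mu$ be uniform on them. Lemma B.1 now applies to every $\theta\in\{\pm1\}^{k'}$, with the same $v$ and $c_0$.

**Step 3: The learner knows little about $\theta$.** Draw $\theta$ uniformly. Let $N_i$ be the number of consultations logged at $x_i$, so that $\mathbb EN_i=\lambda:=\gamma n/k'$. The human's success probability lies in $[0.58,0.92]$, so Pinsker's inequality gives
$$\mathbb E\big|\mathbb E[\theta_i\mid\text{data}]\big|=O(\rho\,\mathbb E\sqrt{N_i})=O(\rho\min\{\lambda,\sqrt\lambda\}).$$
The signs $\theta_i$ are independent given the data. So any $[0,1]$-valued function $f$ computed by the learner satisfies
$$\mathbb E\Big|\frac1{k'}\sum_i\theta_if(x_i)\Big|\le O(\rho\min\{\lambda,\sqrt\lambda\})+\frac1{\sqrt{k'}} .$$

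**Step 4: Conclusion.** By Lemma B.1, the right side is $\Omega(\alpha/\varepsilon)$. Hence either $\min\{\lambda,\sqrt\lambda\}=\Omega(\alpha^2/\varepsilon^3)$ or $k'=O(\varepsilon^2/\alpha^2)$. In both cases
$$\gamma n=\Omega\big(k'\max\{\alpha^2/\varepsilon^3,\ \alpha^4/\varepsilon^6\}\big),$$
where the second case uses Step 1. The maximum is at least $\varepsilon$, so $k'=O(n/\varepsilon)$ and $\log(k/\alpha)=O(\log(n/\varepsilon))$. Taking the supremum over $k$ and $\alpha$ proves the theorem. ∎

*Proof of Theorem 4.4.* Let $\mathcal X=\{\pm1\}^{\mathbb N}$, and write $\chi_S(x)=\prod_{i\in S}x_i$. Let $\mathcal C$ consist of the constants and all $[0,1]$-valued functions
$$t+b\,\mathbf 1\{\chi_S=1\},\qquad b>0,\quad S\subseteq\{1,\dots,\lfloor b^{-D}\rfloor\}.$$
Clipping can only decrease $b$, so the family is fee-closed.

Taking $b=2\alpha$ shatters $\lfloor(2\alpha)^{-D}\rfloor$ points, each with a single coordinate equal to $-1$. Conversely, suppose $k$ points are $\alpha$-shattered. A member with $b<\alpha$ can be replaced by a constant without changing its pattern of signs. Each remaining $S$ yields at most $(k+1)^2$ patterns. So $2^k\le2^{\alpha^{-D}}(k+1)^2$, which gives $\mathrm{fat}(\alpha)=\Theta_D(\alpha^{-D})$.

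Now let $\mu$ be uniform, $\alpha=\varepsilon^2$ and $k=\lfloor\varepsilon^{-2D}\rfloor$. For $S\subseteq\{1,\dots,k\}$, apply Lemma B.1 with $v=c_0=1/4$, $\theta=\chi_S$ and $c_1=v+\alpha\mathbf 1_{\theta=1}$. Let $P_S$ be the law of the data, and let $E_S$ be the event $\max_j|\mathbb E\chi_Sf_j|>\varepsilon/27$. Then $P_S(E_S)\ge2/3$.

Let $P$ be the law of the data when $\Delta\equiv1/4$. For each record, the likelihood ratio of $P_S$ to $P$ has second moment $1+16\gamma\rho^2/3\le1+\gamma$. By Cauchy–Schwarz, $4/9\le e^{\gamma n}P(E_S)$. By Parseval's identity, at most $3(27/\varepsilon)^2$ of the events $E_S$ occur at once. Averaging over $S$ gives
$$4/9\le3(27/\varepsilon)^2\,2^{-k}e^{\gamma n},$$
so $\gamma n=\Omega(k)$. ∎

**Remark B.3.** For this family, and for Lipschitz costs on a $2\alpha$-separated set, we can take $c_0=v=1/4$ and $c_1=v+\alpha\mathbf 1_{\theta=1}$ exactly. Lemma B.1 then holds without monotonicity. Let $f_1$ and $1-f_2$ be the averages of $P_t$ over $[w,w+\alpha]$ and $[-w-\alpha,-w]$. Averaging (2) gives $\mathbb Ef_1,\mathbb Ef_2\le1/4$, and the integral in Step 2 equals $\alpha(f_1+f_2-1)$.

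### B.3 Proof of Lemma 3.2

Merge the contexts in each cell, so that $\mathcal Z$ is a finite ordered set. Let $\zeta$ be a large constant multiple of $L$, and let $\eta=1/(2\zeta+1)$. Define the *risk* of a learner as
$$\mathbb E\sum_{j\in J}w_j\exp\Big(\frac{\eta m}3\big(G_j(p)-\mathbb Eb_j^2\big)\Big),$$
where the outer expectation is over $J$, the data and the learner's coins. By Markov's inequality, it suffices to achieve risk at most $2$ in every environment.

**Step 1: Reduction to a prior.** The environments form a compact set. The integrand is bounded, and is continuous in the environment uniformly in $p$. The law of the data is continuous in total variation. So it suffices to achieve risk below $3/2$ on a sufficiently fine finite net of environments.

The risk vectors of randomized learners on this net form a convex set. By the separating hyperplane theorem, it suffices to achieve Bayes risk at most $1$ under every prior on the net. Fix such a prior.

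**Step 2: The predictor.** Let $\lambda_z=m\mu(z)$. Three batches provide the following data at each $z$, all independent given the environment:

- counts $N_z(a,o)\sim\mathrm{Poisson}(\lambda_zp^*(o\mid z,a))$;
- empirical distributions $\hat p(z,a)$ from the second batch, set to uniform if there are no records;
- two counts $U_z,U_z'\sim\mathrm{Poisson}(\lambda_z)$, from two actions in the third batch.

Let $\mathcal F_z$ be generated by all data at earlier contexts together with $\hat p(z,\cdot)$, $U_z$ and $U_z'$. Set
$$p(z,a)\ \propto\ \mathbb E[N_z(a,\cdot)\mid\mathcal F_z],$$
with an arbitrary choice if the right side vanishes.

Fix any test. At context $z$, write $\phi=\eta\varphi(z,p(z,\cdot))$ and $\beta_z=\eta b(z)$. Define
$$Y_z=\sum_{a,o}\phi_aN_z(a,o)(\ell(o)-u_a),\qquad g_z=\lambda_z\langle\phi,u^*-u\rangle .$$
The choice of $p$ gives $\mathbb E[Y_z\mid\mathcal F_z]=0$. If we also condition on the environment, the Poisson moment generating function gives
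$$\mathbb E[e^{t(Y_z-g_z)}\mid\mathcal F_z,\mu,p^*]\le e^{t^2\beta_z^2\lambda_z}\qquad(|t|\le2).\tag{5}$$

**Step 3: One context.** We drop the subscript $z$. Put
$$\hat Y=U'\sum_a\phi_a\langle\ell,\hat p(a)-p(a)\rangle,\qquad\Xi=\max_a|\langle\ell,\hat p(a)-p^*(a)\rangle| .$$
Then $\hat Y$ is $\mathcal F$-measurable and $|g-\hat Y|\le\beta(|U'-\lambda|+\lambda\Xi)$. Let $Y^\circ$ be a conditionally independent copy of $Y$ given $\mathcal F$. By Jensen's inequality and convexity,
$$\mathbb E[e^Y\mid\mathcal F]\le\mathbb E[\cosh(Y-Y^\circ)\mid\mathcal F]\le\mathbb E[\cosh(2(Y-\hat Y))\mid\mathcal F].$$
By (5), the last expression is at most $\mathbb E[W\mid\mathcal F]$, where
$$W=\tfrac12e^{4\beta^2\lambda}\big[\cosh(4\beta(U'-\lambda))+\cosh(4\beta\lambda\Xi)\big].$$

Now condition on the environment and the earlier contexts. Hoeffding's inequality, averaged over the Poisson counts, gives for $0\le t\le1$
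$$\Pr(\Xi>t)\le2|\mathcal A|\exp\big(-\lambda(1-e^{-2t^2})\big)\le2|\mathcal A|e^{-\lambda t^2/2}.$$
Since $\Xi\le1$, it follows that $\mathbb E(\lambda\Xi^2)^k\le O(L)^kk!$ for all $k$. Expanding the second hyperbolic cosine in its power series, and using the Poisson moment generating function for the first, gives $\mathbb EW\le e^{O(L\beta^2\lambda)}$.

Under this conditioning $U$ is independent of $W$. Also $\mathbb Ee^{-\zeta\beta^2U}\le e^{-\zeta\beta^2\lambda/2}$, because $\zeta\beta^2\le1$. So $\mathbb E[e^{-\zeta\beta^2U}W]\le1$ in every environment, by the choice of $\zeta$. Since $U$ is $\mathcal F$-measurable, averaging over the posterior gives
$$\mathbb E\big[e^{Y-\zeta\beta^2U}\mid\text{data at earlier contexts}\big]\le1.$$

**Step 4: All contexts.** Each of the three sums
$$\sum_z(Y_z-\zeta\beta_z^2U_z),\qquad\sum_z(g_z-Y_z-\beta_z^2\lambda_z),\qquad\sum_z\zeta\beta_z^2(U_z-2\lambda_z)$$
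has an exponential of expectation at most $1$. This follows respectively from Step 3, from (5), and from $e^t-1\le2t$ on $[0,1]$. The three sums add up to $\eta m(G(p)-\mathbb Eb^2)$. Hölder's inequality therefore gives
$$\mathbb E\exp\Big(\frac{\eta m}3\big(G(p)-\mathbb Eb^2\big)\Big)\le1 .$$
The predictor does not depend on the test, so its Bayes risk is at most $1$. ∎

### B.4 Proof of Theorem 4.2

Let $I$ and $\alpha_i$ be as in Section 3.2, and let $\tau=1/\varepsilon$. By the assumption on $n$, for any fixed power of $\Lambda$ we can choose $K$ so that
$$\Lambda^{O(1)}\,\frac{d+|\mathcal O|+\mathrm{fat}(\alpha_i)}m\le4^i\varepsilon^2\qquad(0\le i\le I).$$

**Step 1: Nets.** Put $B(c,c')=\min\{1,|c-c'|/\varepsilon\}$, a function of $x$. Then $\|\pi_p^{\ell,c}-\pi_p^{\ell,c'}\|_1\le2B(c,c')$ pointwise, for every $p$.

Let $\mathcal C_i$ be an $8\alpha_i$-net on the $m$ sampled contexts, and let $c_i\in\mathcal C_i$ approximate $c$. Applying (4) at each scale $\alpha_j$ with $j\le i$ gives $\mu(B(c,c_i)>40\cdot2^{-j})\le4^j\varepsilon^2$. Summing over $j$,
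$$\mathbb EB(c,c_i)^2=O(4^{-i}+I\varepsilon^2)=O(I4^{-i}).$$
Round the members of each net to multiples of $\varepsilon^2$. This preserves the bound and makes all tests below depend on a finite partition.

**Step 2: Tests.** We use $I+1$ groups of tests, each closed under negation and ranging over all grid losses. The groups have equal weight, spread uniformly within each group.

- Group $0$ contains $\varepsilon h$ for $h\in\mathcal H_0$ and $\varepsilon\pi_p^{\ell,c_0}$ for $c_0\in\mathcal C_0$, with $b\equiv\varepsilon$.
- For $i\ge1$, let $\eta_i=4^i\varepsilon$. For each pair $(c_i,c_{i-1})\in\mathcal C_i\times\mathcal C_{i-1}$, write $B=B(c_i,c_{i-1})$. Group $i$ contains
$$\varphi=\tfrac{\eta_i}2\big(\pi_p^{\ell,c_i}-\pi_p^{\ell,c_{i-1}}\big)\mathbf 1\{\eta_iB\le1\},\qquad b=\eta_iB\,\mathbf 1\{\eta_iB\le1\}.$$

By Lemma 3.2, each test in group $i$ has gap at most $\mathbb Eb^2+4^i\varepsilon^2$.

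**Step 3: Chaining.** Each policy in group $0$ has absolute gap at most $2\varepsilon$. For $i\ge1$, the part of the difference removed by the indicator contributes at most $2\mathbb E[B\mathbf 1\{\eta_iB>1\}]\le2\eta_i\mathbb EB^2$. So for consecutive approximations of $c$, the absolute gap of $\pi_p^{\ell,c_i}-\pi_p^{\ell,c_{i-1}}$ is at most
$$4\eta_i\mathbb EB^2+2\varepsilon=O(I\varepsilon).$$
The last difference, $\pi_p^{\ell,c}-\pi_p^{\ell,c_I}$, contributes at most $2\mathbb EB(c,c_I)=O(\sqrt I\varepsilon)$. Hence $\pi_p^{\ell,c}$ has absolute gap $O(I^2\varepsilon)$.

The gap of a policy is its true loss minus its predicted loss. Softmax minimizes the predicted loss to within $L/\tau$. The error is therefore $O((I^2+L)\varepsilon)$. ∎

### B.5 Proof of Theorem 4.3

We need a bound on majority votes that remains valid when the expected number of votes is far below one.

**Lemma B.4.** *Let $N_\pm$ be independent Poisson variables with means $\lambda_+\ge\lambda_-$. Put $g=\lambda_+-\lambda_-$, and let $B\ge\lambda_++\lambda_-$ be positive. Let $\hat\sigma$ be the sign of $N_+-N_-$, with ties broken by a fair coin. Then*
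$$\mathbb E\hat\sigma\ge\tfrac13\min\{1,\ g/\sqrt{1+B}\},\qquad\Pr(\hat\sigma=-1)\le e^{-g^2/(2B)}.$$

*Proof.* For $j>0$, the difference $N_+-N_-$ equals $j$ with at least the probability that it equals $-j$. So for $t=\min\{(1+B)^{-1/2},1/g\}$,
$$\mathbb E\hat\sigma\ge\mathbb E\sin(t(N_+-N_-))=e^{-(\lambda_++\lambda_-)(1-\cos t)}\sin(g\sin t)\ge e^{-1/2}(\sin1)^2gt\ge gt/3 .$$
The Chernoff bound gives $\Pr(N_+\le N_-)\le e^{-(\sqrt{\lambda_+}-\sqrt{\lambda_-})^2}\le e^{-g^2/(2B)}$. ∎

Let $N=\lceil\log(|\Omega_0|(I+1)^2/\delta)\rceil$, so that $N=O(\Lambda(|\mathcal O|+M_0))$. For large $K$, the assumption on $n$ gives
$$m\ge\Lambda^{O(1)}(d+N)\varepsilon^{-2},\qquad m\ge M_i\max\{4^{-i}\varepsilon^{-1},\ 16^{-i}\varepsilon^{-2}\}.$$
In particular, $M_i\le m/\varepsilon$.

Fix a stage $t$ and condition on the earlier stages. For a coarse objective $\omega$, let $V_B(\pi)$ be the contribution of $B\subseteq\mathcal Z$ to $V(\pi;\omega)$. Using (3) for $p_t$ and $\omega$, define
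$$\Phi(B)=\sum_{k=1}^I\sum_{i=0}^I2^{-i}\sum_{Q\in\mathcal P_i}|\nu_k(Q\cap B)| .$$
We will show that $\Phi$ bounds the loss from adverse selection from above, and the profit from voting from below.

**Step 1: The tests.** At stage $t$ we use two kinds of tests.

- *Policy tests:* $\pm\mathbf 1_{Z_t}\pi$ for $\pi\in\Pi_t$ with every grid loss, and $\pm\mathbf 1_{Z_t}\pi_p^\omega$ for $\omega\in\Omega_0$.
- *Heavy-cell tests* (for $t<T$): choose $\omega$, $k$, $i$ and at most $N$ cells $Q\in\mathcal P_i$. For each cell choose a sign $\sigma_Q$ and a side $B_Q\in\{Q\cap F_t,\ Q\cap Z_{t+1}\}$. The test is $\sum_Q\sigma_Q\mathbf 1_{B_Q}\psi_k(\pi^0-\pi^1)$.

The list depends on the random split. Lemma 3.2 needs only the law of the list, so $p_t$ is independent of the split.

Multiply every test by $\varepsilon$, and use $b\equiv\varepsilon$ and uniform weights. The list has log-size $O(\Lambda(d+N))$. So with probability $1-\delta$, every unscaled test has gap at most $2\varepsilon$. The policy tests and the softmax bound then give
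$$V_{Z_t}(\pi_{p_t}^\omega)\le V_{Z_t}(\pi)+4\varepsilon+L\kappa\varepsilon\qquad(\omega\in\Omega_0,\ \pi\in\Pi_t).\tag{6}$$

Next let $\hat R=\langle\pi^0-\pi^1,u\rangle-\bar c$ and $\xi=\log(s/(1-s))$. The softmax formula gives $\tau\hat R=\xi+H(\pi^0)-H(\pi^1)$, where $H$ denotes entropy. Since $\psi_k\le e^{-|\xi|}$, we have $|\psi_k\hat R|\le(1+L)/\tau$. The gap of a heavy-cell test is $\sum_Q\sigma_Q\int_{B_Q}\psi_k(R-\hat R)\,d\mu$. So for every $\omega,k,i$, the $N$ largest of the numbers
$$h_Q=\max\{|\nu_k(Q\cap F_t)|,\ |\nu_k(Q\cap Z_{t+1})|\},\qquad Q\in\mathcal P_i,$$
have sum at most $W:=2\varepsilon+(1+L)\kappa\varepsilon$.

**Step 2: The loss from adverse selection.** Let $c$ be $1$-Lipschitz. Choose a coarse cost $\bar c$ with $|c-\bar c|\le9\varepsilon$, and let $\omega=(\ell,\bar c)$. We claim that
$$V_{F_t}(\pi_{p_t}^{\ell,c})\le V_{F_t}(\pi_{p_t}^\omega)+\frac{24}\kappa\Phi(F_t)+O(\varepsilon).\tag{7}$$

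Put $y=e^{\tau(\bar c-c)}-1$, so that $|y|\le12/\kappa\le1/2$. The deferral probability $s_c$ at price $c$ satisfies
$$s_c-s=\frac{s(1-s)y}{1+sy}=\sum_{k\ge1}(-1)^{k-1}\psi_ky^k .$$
The two losses in (7) differ by $\int_{F_t}(s-s_c)R\,d\mu$. Since $|\psi_kR|\le1/2$, the terms with $k>I$ contribute $O(\varepsilon)$.

Fix $k\le I$. On a cell of $\mathcal P_i$, the function $\bar c$ is constant and $c$ varies by at most $8\alpha_i$. Since $k2^{1-k}\le1$, the function $y^k$ varies there by at most $12\cdot2^{-i}/\kappa$. Evaluate $y^k$ at one representative of each cell and telescope over the levels. This gives
$$y^k=\sum_{i=0}^If_i+f_\infty,$$
where $f_i$ is constant on the cells of $\mathcal P_i$, $|f_i|\le24\cdot2^{-i}/\kappa$, and $|f_\infty|\le24\varepsilon/\kappa$. Integrating against $\psi_kR$ over $F_t$ and summing over $k$ proves (7).

**Step 3: The two halves are comparable.** Fix $\omega,k,i$ and condition on $p_t$. Exchanging $F_t$ and $Z_{t+1}$ inside any cell of $\mathcal P_i$ preserves the law of the split. So we may first draw a split, then mark in each cell $Q$ a side attaining $h_Q$, and finally exchange sides by independent fair coins. Let $e_Q$ indicate that the marked side ends up in $Z_{t+1}$. Given the numbers $h_Q$, the $e_Q$ are independent fair bits.

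Let $W'$ be the sum of the $N$ largest $h_Q$, and let $\sum'$ range over the remaining cells. Each remaining $h_Q$ is at most $W'/N$. Using $(1+e^{-v})/2\le e^{-v/4}$ for $v\in[0,1]$, the Chernoff bound gives, with probability at least $1-e^{-N}$,
$$\sum_Q|\nu_k(Q\cap Z_{t+1})|\ \ge\ {\sum}'e_Qh_Q\ \ge\ \tfrac14{\sum}'h_Q-W' .$$
Hence $\sum_Q|\nu_k(Q\cap F_t)|\le4\sum_Q|\nu_k(Q\cap Z_{t+1})|+5W'$.

Take a union bound over $\omega,k,i$, and intersect with the event of Step 1, on which $W'\le W$. With probability $1-2\delta$, for all $\omega$,
$$\Phi(F_t)\le4\Phi(Z_{t+1})+10IW.\tag{8}$$

**Step 4: The profit from voting.** Fix $\omega,k,i$. Each record $(z,a,o)$ of a fresh batch with $z\in Q\cap Z_{t+1}$ receives the score
$$X=\psi_k(z)\,(\pi^0-\pi^1)(a\mid z)\,\big(\ell(o)+r(a)\bar c(x)\big)\in[-\tfrac12,\tfrac12].$$
It casts the vote $\mathrm{sign}(X)$ with probability $|X|$ and otherwise abstains. Write $\nu_Q=\nu_k(Q\cap Z_{t+1})$. The numbers of positive and negative votes are independent Poisson variables. Their means have difference $m\nu_Q$ and sum at most $m\mu(Q)$. Let $\hat\sigma_Q$ be the majority, with ties broken by a fair coin.

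Lemma B.4 and the AM–GM inequality give
$$3\,\mathbb E[\nu_Q\hat\sigma_Q]\ \ge\ \min\Big\{|\nu_Q|,\ \frac{m\nu_Q^2}{\sqrt{1+m\mu(Q)}}\Big\}\ \ge\ 2^{-i}|\nu_Q|-4^{-i}\frac{\sqrt{1+m\mu(Q)}}{4m}.$$
By Cauchy–Schwarz, the subtracted terms sum over $Q$ to at most
$$\frac{4^{-i}}4\Big(\frac{M_i}m+\sqrt{\frac{M_i}m}\Big)\le\frac\varepsilon2 .$$
This is where the two terms in $\Gamma^-$ are used.

By the second bound of Lemma B.4, the nonnegative variable $|\nu_Q|-\nu_Q\hat\sigma_Q$ exceeds $v>0$ with probability at most $e^{-mv^2/(8\mu(Q))}$. These variables are independent across $Q$. Their centered sum is therefore sub-Gaussian with variance proxy $O(1/m)$, and exceeds $O(\sqrt{N/m})\le\varepsilon$ with probability at most $e^{-N}$.

The policy $\pi'_\omega$ improves on $\pi_{p_t}^\omega$ over $Z_{t+1}$ by the average of $\sum_Q\nu_Q\hat\sigma_Q$ over $k$ and $i$. So with probability $1-\delta$, for all $\omega$,
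$$V_{Z_{t+1}}(\pi'_\omega)\le V_{Z_{t+1}}(\pi_{p_t}^\omega)-\frac{\Phi(Z_{t+1})}{3I(I+1)}+2\varepsilon.\tag{9}$$

**Step 5: The profit pays for the loss.** Combine (7), (8), (9), and (6) at stage $t+1$ with $\pi=\pi'_\omega$. Since $96/\kappa=1/(3I(I+1))$, the terms in $\Phi(Z_{t+1})$ cancel. This leaves
$$V_{F_t}(\pi_{p_t}^{\ell,c})+V_{Z_{t+1}}(\pi_{p_{t+1}}^\omega)\le V_{Z_t}(\pi_{p_t}^\omega)+O(L\kappa\varepsilon).$$

We have $\mathbb E\mu(Z_T)=2^{-T}\le\varepsilon\delta$, so $\mu(Z_T)\le\varepsilon$ with probability $1-\delta$. The region $Z_T$ then contributes at most $2\varepsilon$ to the loss of any policy. Summing over $t<T$ and applying (6) at stage $0$ gives
$$V(\pi_p^{\ell,c};\ell,\bar c)\le\min_{h\in\mathcal H_0}V(h;\ell,\bar c)+O(TL\kappa\varepsilon).$$
Replacing $\bar c$ by $c$ changes the loss of any fixed policy by at most $9\varepsilon$. None of the events above depends on $c$, so the bound holds for all Lipschitz costs at once. Finally, $TL\kappa=O(\Lambda^4)$. ∎
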